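# Mobility Gains for All User Classes in Homogeneous Small Cell Networks with a Common Exponential Flow Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olivier and Simonian observed, by simulation and with a single-cell approximation, that inter-cell mobility raises the throughput of static as well as mobile users. We prove this for the exact network. Consider finitely many Processor-Sharing cells with capacity $C$, Poisson arrivals and load $\rho<1$, and user classes whose trajectories are stationary and uniformly spread over the cells. If all flow volumes have the same exponential distribution, the throughput of every class lies between $C(1-\rho)$, its value without mobility, and $C\rho/\log\frac1{1-\rho}$. Both bounds are optimal, and the gain is strict as soon as users move relative to one another. Every class obtains at least the fraction $1/(2-\rho)$ of the average reduction in transfer time. The proof rests on an exact representation of the network state as a mixed Poisson process. For arbitrary volume distributions with finite mean, we prove the insensitive lower bound $C(1-\rho)^2$. For a single class of random walkers with exponential volumes on a ring or torus, we show that throughput is nondecreasing in speed and that the single-cell approximation is optimistic.

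## I. Introduction

When cells are small, a transfer often spans several of them. A user who is served slowly in a crowded cell carries most of the remaining volume elsewhere, so motion may balance the load without any control.

Olivier and Simonian [1] isolated this effect in a network of identical Processor-Sharing cells. They replaced the network by one representative cell with Poisson handover arrivals, and simulated a four-cell ring in which all flows have the same exponential volume distribution. Their main finding is that both mobile and static users gain. The present paper asks whether this holds in the exact network, whatever its size, load and mobility pattern. The difficulty is that the network has no product-form distribution, and that a static user is also exposed to the work brought in from other cells.

Several related results are known. Bonald, Borst and Proutière [2] bound flow-level performance under exogenous rate variations, and Ramesan and Baccelli [3] obtain convex orderings for one queue among moving interferers. For finite networks with Markovian mobility, Simatos and Tibi [4] determine the stability region and Borst and Simatos [5] the heavy-traffic limit. Closest to our question, Simatos and Simonian [6] justify the gain for the representative cell, with a common exponential volume, as $\rho\to1$: the occupancy is then at most of order $\log\frac1{1-\rho}$ (see also [7]). Anton, Ayesta and Simatos [8] show that mobility can increase delay for some network parameters, so a homogeneity assumption is needed. We know of no comparison that holds for the interacting network, for each class and at every load.

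Our main result, Proposition III.2, provides one for homogeneous networks with a common exponential volume. Trajectories need not be Markovian, reversible or ergodic. The key fact is that the active users form a Poisson process with an explicit random intensity. The average gain then turns out to be a weighted variance of this intensity. Mixed Poisson representations are classical for reaction systems [9] and for the stationary FIFO queue [10]. We have not seen one for Processor-Sharing networks with mobility.

Section II defines the model, and Section III gives the representation and the gain. Section IV treats general volume distributions, for which our per-class bound is weaker. Section V examines speed, routing and the accuracy of the representative cell. The longer proofs are in the Appendix.

## II. Network with mobility

### A. Homogeneous network

There are $I<\infty$ cells, each sharing a capacity $C$ equally among its active users. A *trajectory* is a right-continuous map $\omega:\mathbb R\to\{1,\dots,I\}$ with finitely many jumps in bounded intervals. Class $k\in\{1,\dots,K\}$ has an arrival rate $\lambda_k>0$ per cell, a trajectory law $P_k$, and a volume $\Sigma_k>0$ with finite mean $\sigma_k$.

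The classes are independent. Class-$k$ users form a Poisson process of triples $(s,\omega,x)$ with intensity
$$I\lambda_k\,ds\;P_k(d\omega)\;\mathbb P(\Sigma_k\in dx).$$
Such a user becomes active at time $s$, is in cell $\omega(t)$ at time $t$, and leaves after receiving the volume $x$.

Throughout the paper the network is *homogeneous*, meaning that for every $k$

- *(i)* $P_k$ is invariant under time shifts;
- *(ii)* $\omega(0)$ is uniformly distributed under $P_k$.

We set $\rho_k=\lambda_k\sigma_k/C$ and always assume $\rho=\sum_k\rho_k<1$.

A static class has constant trajectories. Exponential sojourn times with rate $\theta_k$ and doubly stochastic routing give the *Markovian case*, which contains the homogeneous networks of [1].

We say that there is *relative motion* if, for some $t>0$ and some classes $j,k$ (possibly equal), independent trajectories with laws $P_j$ and $P_k$ satisfy
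$$\mathbb P\big(\omega(0)=\omega'(0),\ \omega(-t)\ne\omega'(-t)\big)>0.\tag{1}$$
In the Markovian case, this holds as soon as one class moves.

### B. Stationary regime

Two auxiliary modifications will be useful. A cell may contain a piecewise constant number of *dummy* users, who take their share of its capacity. Real users may also be dropped when they reach a fixed age $\tau\le\infty$.

**Lemma II.1.** *In a network started empty, adding real or dummy users cannot decrease the residual volume of any original user at any time.*

Indeed, suppose that there is a first instant at which a user completes in the larger system and remains active in the smaller one. Until then every cell is at least as crowded in the larger system. That user has thus received no more service there, a contradiction.

Following Loynes [11], we keep the arrivals after time $-L$ and let $L\to\infty$. The monotone limits define the stationary regime. They are shown below to be finite. In the Markovian case with exponential volumes, they give the usual stationary distribution.

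Let $N_k$ be the number of class-$k$ users in a uniformly chosen cell, and let $N=\sum_kN_k$. Let $T_k(x)$ be the transfer time of an extra class-$k$ user who arrives at time 0 with volume $x$, and let $T_k=T_k(\Sigma_k)$.

We use two facts about a Poisson process $\Xi$ with $\sigma$-finite intensity $\nu$ [12, Theorems 4.1 and 20.4].

- *Mecke formula:* $\mathbb E\sum_{z\in\Xi}f(z,\Xi)=\int\mathbb Ef(z,\Xi+\delta_z)\,\nu(dz)$ for $f\ge0$.
- *Harris–FKG inequality:* two square-integrable functionals of $\Xi$ that do not decrease when points are added have nonnegative covariance.

The Mecke formula, *(i)* and monotone convergence give Little's law $\mathbb EN_k=\lambda_k\mathbb ET_k$. As in [1], the throughput of class $k$ is its traffic divided by its mean population:
$$\gamma_k=\frac{\lambda_k\sigma_k}{\mathbb EN_k}=\frac{\sigma_k}{\mathbb ET_k}.$$
These quantities refer to a class over the whole network, not to one particular cell.

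Without mobility, $\mathbb ET_k(x)=x/(C(1-\rho))$ and $\gamma_k=C(1-\rho)$. The occupancy $N^0$ is then geometric, with $\mathbb P(N^0=m)=(1-\rho)\rho^m$.

We write $X\le_{icx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all nondecreasing convex $f$. It suffices to check this for Lipschitz $f$. The order passes from random means to the corresponding mixed Poisson variables, since $u\mapsto\mathbb Ef(\mathrm{Poisson}(u))$ is nondecreasing and convex whenever $f$ is.

## III. Exponential model

In this section all volumes are exponential with the same mean $\sigma$. In computations we take $C=\sigma=1$, so that $\lambda_k=\rho_k$.

### A. Poisson representation

By lack of memory, service can be generated as follows. Each cell has a Poisson clock of rate 1. When it rings, a uniformly chosen user of the cell leaves, if there is one.

**Lemma III.1.** *Take a Poisson process with intensity $\nu$ of total mass $u\in(0,\infty)$, and delete one uniformly chosen point, if any. The result is distributed as a Poisson process with random intensity $(1-Z/u)^+\nu$, where $Z$ is exponential with mean 1.*

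To see this, generate the points from a unit-rate Poisson process on $[0,\infty)$ with independent marks of law $\nu/u$, keeping the marks of the points in $[0,u]$. Deleting the first point, located at $Z$, is a uniform deletion. Given $Z$, the points in $(Z,u]$ still form a unit-rate Poisson process.

This suggests letting the clocks act on intensities. Let $\mathcal E$ be the Poisson process of *epochs* $(r,i,Z)$, where $r$ is a ring of the clock of cell $i$ and the marks $Z$ are independent unit exponentials. For every trajectory $\omega$ and every $t\ge-L$, we define a weight $v^L_t(\omega)$ and the cell totals
$$u^L_t(i)=I\sum_k\rho_k\int v_t^L(\omega)\,\mathbf 1_{\omega(t)=i}\,P_k(d\omega).$$
The weights start from 0 at time $-L$ and grow at unit speed. At an epoch $(r,i,Z)$, we set
$$v^L_r(\omega)=v^L_{r-}(\omega)\Big(1-\frac Z{u^L_{r-}(i)}\Big)^+\quad\text{if }\omega(r)=i,\tag{2}$$
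and leave the other weights unchanged. By *(i)*, a trajectory almost surely does not jump at a given time, so there is no ambiguity about its cell at time $r$.

The map (2) preserves the pointwise order and never increases a weight. Hence weights do not increase when epochs are added, and $v^L$, $u^L$ increase to limits $v$, $u$ as $L\to\infty$.

**Proposition III.1.** *In the stationary regime, the trajectories of the users active at time 0 have the following law. Given $\mathcal E$, the classes form independent Poisson processes with intensities $I\rho_k\,v_0(\omega)P_k(d\omega)$.*

*Proof.* Start at time $-L$ and condition on the times and cells of the rings. Regard an active user as a point $(k,\omega)$, which does not change when the user moves. An interval of length $h$ without rings adds independent Poisson processes with intensities $I\rho_khP_k$. A ring in cell $i$ at time $r$ deletes a uniform point from the set $\{\omega(r)=i\}$. Given the intensity, the points in this set are independent of the others, so Lemma III.1 yields (2). Induction over the rings proves the claim with $v_0^L$. Finally let $L\to\infty$ in the Laplace functionals. ∎

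For a single Markovian class with jump rates $q(i,j)$, the totals evolve autonomously. Indeed, given $\mathcal E$, the weight $v_t^L(\omega)$ depends only on the path up to time $t$. The Markov property then gives
$$\frac{du(i)}{dt}=\rho+\sum_{j\ne i}\big[u(j)q(j,i)-u(i)q(i,j)\big]\tag{3}$$
between epochs, with a jump $u(i)\to(u(i)-Z)^+$ at each epoch of cell $i$.

### B. Throughput gain

Let $\mathbb E_k$ denote expectation when $\omega$ has law $P_k$ and is independent of $\mathcal E$. Put $\bar{\mathbb E}=\sum_k(\rho_k/\rho)\mathbb E_k$. A bar will always denote this average over classes. Set
$$V=v_0(\omega),\qquad U=u_0(\omega(0)).$$
By *(ii)*, the law of $U$ is the same for all classes, and
$$U=\rho\,\bar{\mathbb E}[V\mid\mathcal E,\omega(0)].\tag{4}$$
By Proposition III.1, $N$ is mixed Poisson with mean $U$. By Little's law, $t_k:=\mathbb ET_k=\mathbb E_kV$.

For a continuous function $\psi$ and an integer $p\ge0$, define
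$$H_\psi(v,u)=v\int_0^1\psi(sv)e^{-u(1-s)}ds,\qquad g_p(u)=\int_0^1s^pe^{-u(1-s)}ds.$$
Integration by parts gives
$$ug_0(u)=1-e^{-u},\qquad ug_p(u)+p\,g_{p-1}(u)=1\quad(p\ge1).\tag{5}$$

**Lemma III.2.** *For all $k$ and $p$, $\mathbb E_kV^p\le p!\,(1-\rho)^{-p}$. Moreover, for every continuous $\psi$ of polynomial growth,*
$$\mathbb E_k\psi(V)=\mathbb E_kH_\psi(V,U).\tag{6}$$

The proof is in Appendix A. We can now state the main result. Let
$$G_k=\frac{\sigma}{C(1-\rho)}-\mathbb ET_k$$
be the mean time that mobility saves for a class-$k$ user.

**Proposition III.2.** *Consider a homogeneous network with $\rho<1$ in which all volumes have the same exponential distribution.*

*(a) Every class, static or mobile, satisfies*
$$C(1-\rho)\ \le\ \gamma_k\ \le\ \frac{C\rho}{\log\frac1{1-\rho}}.\tag{7}$$
*The first inequality is strict for all classes if there is relative motion, and is an equality for all classes otherwise. The right-hand side is the supremum of $\gamma_k$ over such networks with given $C$ and $\rho$.*

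*(b) Every class satisfies $G_k\ge\bar G/(2-\rho)$.*

*(c) The occupancy satisfies $N\le_{icx}N^0$. All factorial moments of each class are at most their values without mobility:*
$$\mathbb E\big[N_k(N_k-1)\cdots(N_k-p+1)\big]\le p!\Big(\frac{\rho_k}{1-\rho}\Big)^p .$$

We derive the lower bound in (7) and part (b) here. Taking $\psi=1$ and $\psi(v)=v$ in (6) gives
$$\mathbb E_k[Vg_0(U)]=1,\qquad\mathbb E_k[V^2g_1(U)]=t_k.$$
With (4) and (5), it follows that
$$\mathbb Ee^{-U}=1-\rho,\qquad\mathbb E_k[VUg_1(U)]=t_k-1,\qquad\mathbb E[U^2g_1(U)]=\rho(\bar t-1).\tag{8}$$
Now consider the weighted deviation of $V$ from its cell average,
$$D_k=\mathbb E_k\big[(V-U/\rho)^2g_1(U)\big]\ge0.$$
Expanding the square yields $\rho D_k=1+\bar t-(2-\rho)t_k=(2-\rho)G_k-\bar G$. Averaging over $k$, we obtain the exact identities
$$\bar G=\frac{\rho\,\bar D}{1-\rho},\qquad G_k=\frac{\bar G+\rho D_k}{2-\rho}.\tag{9}$$
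Hence $G_k\ge\bar G/(2-\rho)\ge0$. The remaining assertions are proved in Appendix B.

Static users therefore always receive at least half of the average saving, and nearly all of it at high load. For the capacity $C=50$ Mbit/s used in [1] and load $0.8$, (7) places every class between 10 and 24.9 Mbit/s.

In the Markovian case, the handover probability of [1] is
$$\frac{\theta_k\mathbb EN_k}{\lambda_k+\theta_k\mathbb EN_k}=\frac{\theta_k\sigma}{\gamma_k+\theta_k\sigma},$$
so (7) bounds it on both sides as well.

## IV. Influence of the flow volume distribution

Lemma III.1 requires every user of a cell to be equally likely to finish next. This fails for general volumes. A single Processor-Sharing cell is insensitive to the volume distribution, and the next result shows that mobility preserves an insensitive guarantee.

**Proposition IV.1.** *In a homogeneous network with $\rho<1$ and arbitrary volume distributions of finite mean,*
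$$\mathbb ET_k(x)\le\frac{x}{C(1-\rho)^2}$$
*for all $k$ and $x>0$. In particular, $\gamma_k\ge C(1-\rho)^2$.*

We do not know whether the exponent 2 can be replaced by 1. We can prove this on average in *symmetric* networks. By this we mean that all the laws $P_k$ are invariant under a transitive group of permutations of the cells, as in the ring of [1].

**Proposition IV.2.** *If, in addition, the network is symmetric and $\mathbb E\Sigma_k^2<\infty$ for all $k$, the mean residual volume in a cell is at most its value without mobility. Equivalently,*
$$\sum_k\lambda_k\int_0^\infty\mathbb P(\Sigma_k>x)\Big[\mathbb ET_k(x)-\frac x{C(1-\rho)}\Big]dx\le0.$$

For exponential volumes with distinct means, this says that mobility cannot increase $\sum_k\rho_k\mathbb ET_k$. Both propositions are proved in Appendix C.

## V. Impact of speed and routing

The experiments of [1] also suggest that throughput increases with speed, that the representative cell is optimistic, and that mobile users do better than static ones. We prove the first two statements for a single class, and show that the third depends on the routing.

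For a single class with mobility rate $\theta>0$, the representative cell is the birth-death chain with birth rate $a$ and death rate $C/\sigma+\theta m$ in state $m\ge1$. Let $X^a$ have its stationary law. The rate $a^*$ is fixed by the handover balance $a^*=\lambda+\theta\,\mathbb EX^{a^*}$.

**Proposition V.1.** *Let the cells form a finite abelian group, such as a ring or a torus. Consider a single class with exponential volumes and $\rho<1$, whose users move by a step $d\ne0$ at rate $\theta p(d)$ for a fixed probability distribution $p$.*

*(a) The occupancy $N$ is nonincreasing in $\theta$ for the order $\le_{icx}$. In particular, the throughput is nondecreasing in $\theta$.*

*(b) For $\theta>0$, $X^{a^*}\le_{icx}N$. The representative cell thus gives an upper bound on the throughput and a lower bound on the handover probability.*

**Proposition V.2.** *On a ring with a common exponential volume, consider a static class $S$ and a class $M$ that moves to the next cell clockwise at rate $\theta>4C/\sigma$. If the ring is long enough, there are positive loads $\rho_S,\rho_M$ with $\rho<1$ for which $\gamma_S>\gamma_M$.*

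Mobile users who travel in the same direction keep meeting one another, while each of them passes a static user quickly. Both propositions are proved in Appendix D.

## VI. Conclusion

We have studied the exact homogeneous network, without the assumption of Poisson handovers. The outcomes are the following: **(i)** with a common exponential volume, the state is a mixed Poisson process; **(ii)** in that case every class gains from relative motion at every load, within the optimal range (7); **(iii)** with arbitrary volumes, the throughput is at least $C(1-\rho)^2$; **(iv)** for a single class of random walkers with exponential volumes, higher speed never hurts and the representative cell is optimistic.

Two questions remain open. One is whether $\gamma_k\ge C(1-\rho)$ holds for all volume distributions, including exponential ones with distinct means. The other is whether Proposition V.1 persists in the presence of static users.

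## VII. Appendix

We take $C=1$ throughout, and $\sigma=1$ except in Appendix C.

### A. Moments and balance equation

We prove Lemma III.2. Define $V^L$ and $U^L$ from $v^L$. They satisfy $V^L\le L$ and the analogue of (4).

Let $\Psi$ be a primitive of $\psi$. The factor $(1-Z/u)^+$ is less than $s\in(0,1)$ with probability $e^{-u(1-s)}$. Hence
$$\Psi(v)-\mathbb E\Psi\big(v(1-Z/u)^+\big)=H_\psi(v,u).$$
A fixed trajectory meets epochs at rate 1. By *(i)*, the pair $(V^L,U^L)$ has the same law as the corresponding pair at time $L$ in a system started at time 0. The compensation formula therefore gives
$$\mathbb E_k\Psi(V^L)-\Psi(0)=\int_0^L\mathbb E_k\big[\psi(V^s)-H_\psi(V^s,U^s)\big]ds.\tag{10}$$
For $\psi(v)=v^p$, the left-hand side is nondecreasing in $L$. Thus, for almost every $L$ and all $k$ and $p\ge0$,
$$\mathbb E_k\big[(V^L)^{p+1}g_p(U^L)\big]\le\mathbb E_k(V^L)^p.\tag{11}$$

Fix such an $L$, drop it from the notation, and set $M_p=\max_k\mathbb E_kV^p<\infty$. Given $\omega$, draw $\omega'$ from $P_j$ conditioned on $\omega'(0)=\omega(0)$. Put $V'=v_0(\omega')$, and write $\mathbb E_{kj}$ for the joint expectation. By *(ii)*, $\omega'$ has law $P_j$, and it is independent of $\mathcal E$. For $p\ge1$, (5) and the definition of $U$ give
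$$\mathbb E_kV^p=\sum_j\rho_j\,\mathbb E_{kj}\big[V^pV'g_p(U)\big]+p\,\mathbb E_k\big[V^pg_{p-1}(U)\big].$$
We have $V^pV'\le\big(pV^{p+1}+(V')^{p+1}\big)/(p+1)$. By (11), each expectation in the sum is therefore at most $M_p$, and the last expectation is at most $M_{p-1}$. Hence
$$M_p\le\rho M_p+pM_{p-1}.$$
Since $M_0=1$, this gives $M_p\le p!(1-\rho)^{-p}$. Monotone convergence extends the bound to $L=\infty$.

Finally, subtract (10) at $L$ from (10) at $L+1$ and let $L\to\infty$. Dominated convergence gives (6). ∎

### B. End of the proof of Proposition III.2

**Strict gain.** By (9), all the $G_k$ are positive if $\bar D>0$, and all vanish if $\bar D=0$. By (4), $\bar D=0$ if and only if $V=V'$ almost surely under every $\mathbb E_{kj}$.

Suppose that there is no relative motion. By right-continuity, $\omega$ and $\omega'$ then agree almost surely on $(-\infty,0]$, so $V=V'$.

Suppose instead that (1) holds. With positive probability, the two trajectories differ on a subinterval of $(-t,0)$. Given such trajectories, consider the event that $(-t,0]$ contains exactly one epoch $(r,i,Z)$, and that
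$$i=\omega(r)\ne\omega'(r),\qquad Z>\rho t+\sum_{i'}u_{-t}(i').$$
This event has positive probability, because $u_{-t}$ is finite and independent of the later epochs. On it, the factor in (2) vanishes for every $L\ge t$, so $V=-r<t\le V'$. Hence $\bar D>0$.

**Upper bound in (7).** Fix $\omega$ and $L$. Put
$$m(t)=\mathbb Ev^L_t(\omega),\qquad c(t)=\mathbb Eg_0\big(u_t^L(\omega(t))\big).$$
Adding epochs lowers $v^L_t$ and raises $g_0(u^L_t)$. The compensation formula and the Harris–FKG inequality give, almost everywhere,
$$m'(t)=1-\mathbb E\big[v^L_t(\omega)\,g_0(u^L_t(\omega(t)))\big]\ge1-c(t)m(t).$$
Thus $m(0)\ge\int_0^L\exp\big(-\int_{-a}^0c(t)\,dt\big)da$. Average over $\omega$ and apply Jensen's inequality to get
$$t_k\ge\int_0^L\exp\Big(-\int_{-a}^0\mathbb Eg_0(U^{L+t})\,dt\Big)da.$$
As $L\to\infty$, Fatou's lemma gives $t_k\ge1/\mathbb Eg_0(U)$. By Jensen's inequality and (8),
$$\mathbb Eg_0(U)=\int_0^1\mathbb Ee^{-sU}ds\le\int_0^1(1-\rho)^sds=\frac\rho A,\qquad A:=\log\frac1{1-\rho}.$$
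Hence $\gamma_k=1/t_k\le\rho/A$.

**Optimality.** Take a single class that jumps to each other cell at rate $\theta/I$. Let $y$ be the average of the $u(i)$. The drift in (3) is then $\rho+\theta(y-u(i))$. As in the proof of (6), quadratic functions of $u$ have zero mean drift in the stationary regime.

For $\sum_iu(i)^2$, we use (8) and the identity $\mathbb E[((u-Z)^+)^2]=u^2-2u+2(1-e^{-u})$ to obtain
$$\theta\,\mathbb E(U-y)^2=\rho-(1-\rho)\mathbb EU\le\rho.$$
For $(y-A)^2$, note that the jump $\min(Z,u)$ has mean $1-e^{-u}$ and second moment at most 2. This gives $\mathbb E[(y-A)(e^{-A}-e^{-U})]\le1/I$. Therefore
$$\mathbb E\big[(y-A)(e^{-A}-e^{-y})\big]\le\frac1I+\Big(\frac\rho\theta\,\mathbb E(y-A)^2\Big)^{1/2}.$$
The function on the left is nonnegative, and is bounded away from 0 outside any neighborhood of $A$. By Lemma III.2, $\mathbb Ey^2$ is bounded uniformly in $I$ and $\theta$. Hence $y\to A$ in probability and in mean as $I,\theta\to\infty$. The throughput $\rho/\mathbb Ey$ tends to $\rho/A$.

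**Part (c).** The variable $N_k$ is mixed Poisson with mean $\rho_k\mathbb E_k[V\mid\mathcal E,\omega(0)]$. Its $p$-th factorial moment is thus at most $\rho_k^p\,\mathbb E_kV^p$, and Lemma III.2 applies.

For the convex order, we test (6) against the solution of the Poisson equation of a static cell. Let $X$ be exponential with rate $1-\rho$, and let $f$ be nondecreasing, convex and Lipschitz. Set
$$F(v)=\frac{\mathbb Ef(v+X)-\mathbb Ef(X)}{1-\rho}.$$
This function is nondecreasing and convex, with $F(0)=0$ and $F'(v)=\mathbb Ef(v+X)-f(v)$. Hence
$$\psi:=F'+\rho F=F+\mathbb Ef(X)-f$$
is nonnegative, and
$$H_\psi(v,\rho v)=\int_0^v\psi(z)e^{-\rho(v-z)}dz=F(v).$$
Since $H_\psi$ is convex in $u$,
$$H_\psi(v,u)\ge F(v)+b(v)(\rho v-u),\qquad b(v):=-\partial_uH_\psi(v,\rho v).$$
Integration by parts gives
$$v\,b(v)=\int_0^v(v-z)\psi(z)e^{-\rho(v-z)}dz=\int_0^\infty F\big((v-z)^+\big)e^{-\rho z}dz.$$
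The right-hand side is convex in $v$ and vanishes at 0, so $b$ is nondecreasing.

By (4), $\bar{\mathbb E}[b(V)(\rho V-U)]$ is $\rho$ times the mean conditional covariance of $b(V)$ and $V$. It is therefore nonnegative. Now (6) gives $\bar{\mathbb E}\psi(V)\ge\bar{\mathbb E}F(V)$, that is, $\bar{\mathbb E}f(V)\le\mathbb Ef(X)$. By (4) and Jensen's inequality, $U\le_{icx}\rho X$. Since $N^0$ is mixed Poisson with mean $\rho X$, we conclude that $N\le_{icx}N^0$. ∎

### C. General volumes

We need a rearrangement inequality of Hardy–Littlewood type. It requires no independence.

**Lemma VII.1.** *Let $S(t)\ge1$ be a measurable process such that every $S(t)$ has the law of an integrable variable $S$. If a bounded random time $T$ satisfies $\int_0^Tdt/S(t)\le x$, then $\mathbb ET\le x\,\mathbb ES$.*

*Proof.* Let $S^*$ and $T^*$ be the nonincreasing functions on $(0,1)$ with the laws of $S$ and $T$. Every event $B$ satisfies
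$$\mathbb E[\mathbf 1_B/S(t)]\ge\int_0^{\mathbb P(B)}dq/S^*(q).$$
For $\beta\in[0,1]$, choose an event $B$ of probability $\beta$ on which $T$ takes its largest values, breaking ties by independent randomization. Then $\mathbb P(B,\,T>t)=\min(\beta,\mathbb P(T>t))$, so
$$x\beta\ge\int_0^\infty\mathbb E\Big[\frac{\mathbf 1_B\mathbf 1_{T>t}}{S(t)}\Big]dt\ge\int_0^\beta\frac{T^*(q)}{S^*(q)}\,dq.$$
Take $\beta=\mathbb P(S>s)$ and integrate over $s>0$. The left-hand side becomes $x\,\mathbb ES$, and the right-hand side becomes $\int_0^1T^*(q)\,dq=\mathbb ET$. ∎

**Proof of Proposition IV.1.** Permanent users are a classical device for Processor-Sharing queues, and they appear in the approximation of [1]. Here they give an exact comparison.

Drop real users at age $\tau<\infty$. Let system $j$ have $j$ permanent dummy users in every cell. Write $N^j_t(i)$ for its stationary number of real users in cell $i$, and $n_j$ for the mean of this number averaged over the cells. We have $n_j\le\tau\sum_k\lambda_k$ for all $j$.

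Insert a user with trajectory $\omega$ and volume $x$ at time 0 in system $j$, started at time $-L$. For the other users, this acts as at most one more dummy user per cell. By Lemma II.1, the inserted user is served at rate at least $1/S(t)$, where
$$S(t)=j+1+N_t^{j+1}(\omega(t)).$$
The cell $\omega(t)$ is uniform and independent of system $j+1$. The law of $S(t)$ therefore does not depend on $t$. Lemma VII.1 and the limit $L\to\infty$ bound the mean time spent by the inserted user by $x(j+1+n_{j+1})$. Little's law then gives
$$n_j\le\rho\,(j+1+n_{j+1}).$$
The sequence $(n_j)$ is bounded, so iteration yields
$$1+n_1\le\sum_{m\ge0}(m+1)\rho^m=(1-\rho)^{-2}.$$
The mean time in system 0 is thus at most $x(1-\rho)^{-2}$, for all $L$ and $\tau$. Dropping has no effect before time $\tau-L$. Let $\tau\to\infty$ using Fatou's lemma, and then let $L\to\infty$. ∎

**Proof of Proposition IV.2.** Start the network empty at time 0. Let $W_i(t)$ be the residual volume in cell $i$, and set $W=\sum_iW_i$ and $m_2=\sum_k\lambda_k\mathbb E\Sigma_k^2$. By symmetry, $w(t)=\mathbb EW_i(t)$ does not depend on $i$. By Lemma II.1 and *(i)*, both $w$ and $\mathbb EW^2$ are nondecreasing.

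A user with volume $\Sigma_k$ has residual volume $\int_0^{\Sigma_k}\mathbf 1_{T_k(x)>a}\,dx$ at age $a$. The Mecke formula therefore gives
$$w(\infty)=\sum_k\lambda_k\int_0^\infty\mathbb P(\Sigma_k>x)\,\mathbb ET_k(x)\,dx,$$
which is finite by Proposition IV.1.

Handovers do not change $W$. Hence, almost everywhere, $w'=\mathbb P(W_i=0)-(1-\rho)$ and
$$0\le\frac d{dt}\mathbb EW^2=Im_2+2\sum_{i,j}\mathbb E\big[W_i\big(\mathbf 1_{W_j=0}-(1-\rho)\big)\big].$$
Each diagonal term equals $-(1-\rho)w$. By Lemma II.1 and the Harris–FKG inequality for the arrival process, each other term is at most $ww'$. Thus
$$2(1-\rho)w\le m_2+2(I-1)ww'.$$
Since $w$ is bounded and nondecreasing, we can let $t\to\infty$ along times at which this inequality holds and $w'\to0$. This gives $w(\infty)\le m_2/(2(1-\rho))$, which is the value without mobility. ∎

### D. Speed and routing

**Proof of Proposition V.1(a).** We adapt the random-shift argument that Junk [13] uses for directed polymers. Let $\theta'>\theta$, and let $u^\theta$ and $u^{\theta'}$ solve (3), with its jumps, starting from 0 at time 0.

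Let $Y$ be an independent random walk with rates $(\theta'-\theta)p(d)$. Define $\tilde u$ like $u^\theta$, except that the whole vector is also translated by each step of $Y$. Given $Y$, the process $\tilde u_t(\cdot+Y_t)$ follows the dynamics of $u^\theta$, driven by the epochs $(r,i-Y_r,Z)$. These epochs have the same law as $\mathcal E$. By translation invariance, $\tilde u_t(i)$ therefore has the law of $u^\theta_t(i)$.

Now set $z_t=\mathbb E[\tilde u_t\mid\mathcal E]$. Between epochs, $z$ solves (3) with speed $\theta'$. At an epoch, Jensen's inequality gives $z_r(i)\ge(z_{r-}(i)-Z)^+$. The flow and the jump both preserve order, so $z_t\ge u_t^{\theta'}$.

A second use of Jensen's inequality gives $u_t^{\theta'}(i)\le_{icx}u^\theta_t(i)$. Let $t\to\infty$ and apply Proposition III.1. ∎

**Proof of Proposition V.1(b).** Flow balance in the single cell reads
$$a=\mathbb P(X^a>0)+\theta\,\mathbb EX^a.\tag{12}$$
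The explicit birth-death law shows that $X^a$ increases stochastically with $a$. It also shows that $\mathbb P(X^a>0)$ increases strictly and continuously from 0 to 1. As noted in [6], $a^*$ is thus the unique solution of $\mathbb P(X^{a}>0)=\rho$.

Take $a=\rho+\theta\,\mathbb EN$, and let $(X_t)$ be the chain with this birth rate and generator $\mathcal A$. For $f$ nondecreasing, convex and Lipschitz, put
$$h(m)=\int_0^\infty\big(\mathbb E[f(X_t)\mid X_0=m]-\mathbb Ef(X^a)\big)dt.$$
Couple the chains started at $m$ and $m+1$ by serving the extra user only when alone. This user leaves at a time $\zeta$, the minimum of an exponential time of rate $\theta$ and the first ring of the service clock that finds $X=0$. The coupling shows that the integral converges, so that $\mathcal Ah=\mathbb Ef(X^a)-f$. It also gives
$$\Delta(m):=h(m+1)-h(m)=\mathbb E\Big[\int_0^\zeta\big(f(X_t+1)-f(X_t)\big)dt\ \Big|\ X_0=m\Big].$$
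The function $\Delta$ is bounded. It is also nondecreasing, because both $X_t$ and $\zeta$ increase with $m$ when the clocks are shared.

In the network, the occupancy $N(i)$ of cell $i$ has the same death rates as $X$. Its birth rate is $\xi=\rho+\theta\sum_dp(d)N(i-d)$, with mean $a$. Stationarity gives
$$0=\mathbb E\,\mathcal Ah(N(i))+\mathrm{Cov}\big(\xi,\Delta(N(i))\big).$$
The covariance is nonnegative by Lemma II.1 and the Harris–FKG inequality. Hence $X^a\le_{icx}N$.

In particular $\mathbb EX^a\le\mathbb EN$, so (12) gives $\mathbb P(X^a>0)\ge\rho$. Thus $a\ge a^*$, and $X^{a^*}\le_{icx}N$. ∎

**Proof of Proposition V.2.** Let $\rho\to0$ with fixed proportions $\alpha_j=\rho_j/\rho$. Let $V_0$ be the time elapsed since the last epoch met by $\omega$. It is a unit exponential, and $V\ge V_0$. By Lemma III.2, $\mathbb E_kV\to1$ and all moments of $V$ stay bounded. Hence $V\to V_0$ in every $L^p$, while $U\to0$ in probability. From (8) and $g_1(0)=1/2$,
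$$\frac{t_k-1}\rho\longrightarrow\sum_j\alpha_jJ_{kj},\qquad J_{kj}:=\tfrac12\,\mathbb E_{kj}[V_0V_0'].$$

Let $\ell(a)$ be the time that $\omega$ and $\omega'$ spend in the same cell during $[-a,0]$. Given the trajectories,
$$\mathbb P(V_0>a,\ V_0'>a')=e^{-a-a'+\ell(\min(a,a'))}.$$
Hence $J_{kj}=\mathbb E_{kj}\int_0^\infty e^{-2a+\ell(a)}da\le1$.

The difference $\omega(-a)-\omega'(-a)$ is a random walk started at 0. Write $e^{\ell(a)}=1+\int_0^ae^{\ell(a)-\ell(s)}d\ell(s)$ and apply the Markov property. This gives
$$J_{kj}=\tfrac12+R_{kj}J_{kj},\qquad R_{kj}:=\int_0^\infty e^{-2a}\,\mathbb P_{kj}\big(\omega(-a)=\omega'(-a)\big)\,da\le\tfrac12,$$
so $J_{kj}$ is a strictly increasing function of $R_{kj}$. By Fourier inversion, as $I\to\infty$,
$$R_{SM}=\frac1I\sum_{z^I=1}\frac1{2+\theta(1-z)}\to\frac1{2+\theta},\qquad R_{MM}=\frac1I\sum_{z^I=1}\frac1{2+\theta|1-z|^2}\to\frac1{\sqrt{4+8\theta}}.$$
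For $\theta>4$ and large $I$, we therefore have $J_{MM}>J_{SM}$. Choosing $\alpha_S$ small, and then $\rho$ small, gives $t_M>t_S$. ∎
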